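# A Telescoping Approach to Generalized Policy Performance Difference Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Safe reinforcement learning (RL) often certifies a policy update by bounding the change in return and in cost. The main theorem behind Constrained Update Projection (CUP; Yang et al., 2022a) is such a bound, with temporal difference (TD) errors weighted by a parameter $\lambda\in[0,1]$. Its leading term is defined twice: in words, as a difference of expected TD errors, and in a display, with a single importance ratio. The two definitions disagree, and we settle both versions. 1) With the definition in words, we prove the theorem in full, with its original error term, by two telescoping sums and Hölder's inequality. 2) With the displayed definition, the theorem is false for every $\lambda>0$, already on two states. 3) For $\lambda<1$, the displayed version becomes true when its error term is multiplied by $1/(1-\lambda)$, and no smaller factor suffices.

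## 1 Introduction

An agent in a constrained Markov decision process (Altman, 1999) must raise its return while keeping a cost below a limit. It has data only from its current policy, so it judges a candidate policy through a surrogate and a bound on the surrogate's error (Kakade and Langford, 2002; Schulman et al., 2015; Achiam et al., 2017).

Yang et al. (2022a, Theorem 1) extend these bounds to the weights of the generalized advantage estimator (GAE). Their proof introduces a $\lambda$-Bellman operator and a $\lambda$-reward, and unrolls the fixed-point equation. It then adds a flow equation and expands the result state by state to recover TD errors. Hölder's inequality and an importance sampling step finish the argument.

We avoid most of this by writing the expected TD error in terms of the gap between the value function and the critic. The reward then drops out, and the remaining sums telescope.

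In Section 3, Theorem 1 is their bound with the leading term as they define it in words. Its complete proof takes three short steps. It needs neither the $\lambda$-Bellman operator, the $\lambda$-reward, state-by-state expansion, nor importance sampling.

**The version with their displayed formula cannot be proved, because it is false.** Theorem 2 gives a counterexample, and Theorem 3 gives the best possible correction factor. In Section 4, we deduce a bound on return and cost in terms of the divergence between policies.

## 2 Preliminaries

We consider a finite Markov decision process (MDP) $(\mathcal S,\mathcal A,\mathbb P,r,\rho_0,\gamma)$ with rewards $r(s'|s,a)$ and $\gamma\in(0,1)$. Policies are stationary, and their parameterization plays no role. Distributions on $\mathcal S$ are row vectors, functions on $\mathcal S$ are column vectors, and $\langle d,f\rangle=\sum_s d(s)f(s)$.

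A policy $\pi$ has transition matrix $P_\pi$ and expected one-step reward $r_\pi$. Its value function $V_\pi=\sum_{t\ge0}\gamma^tP_\pi^tr_\pi$ satisfies the Bellman equation $r_\pi=(I-\gamma P_\pi)V_\pi$. Its return and discounted state distribution are

$$J(\pi)=\langle\rho_0,V_\pi\rangle,\qquad d_\pi=(1-\gamma)\sum_{t\ge0}\gamma^t\rho_0P_\pi^t .$$

We write $A_\pi$ for its advantage function and $\mathbb E_\pi$ for expectation over its trajectories.

### 2.1 TD Errors and GAE

For a critic $\varphi:\mathcal S\to\mathbb R$, the TD error at time $t$ is

$$\delta_t^\varphi=r(s_{t+1}|s_t,a_t)+\gamma\varphi(s_{t+1})-\varphi(s_t).$$

For $\lambda\in[0,1]$, the GAE of Schulman et al. (2016) is $\sum_{t\ge0}(\gamma\lambda)^t\delta_t^\varphi$.

### 2.2 Safe Reinforcement Learning

Replacing the reward by a cost $c$ defines $J^c$, $V^c_\pi$ and $A^c_\pi$. Given a limit $b$, a policy is feasible if $J^c(\pi)\le b$. The reward is arbitrary in our bounds, so they also apply to costs.

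## 3 Generalized Policy Performance Difference Bounds

Throughout, $\pi'$ is the current policy and $\pi$ is the candidate.

### 3.1 Some Additional Notations

Following Yang et al. (2022a), set

$$\tilde\gamma=\frac{\gamma(1-\lambda)}{1-\gamma\lambda},\qquad P_\pi^{(\lambda)}=(1-\gamma\lambda)\sum_{t\ge0}(\gamma\lambda)^tP_\pi^{t+1},\qquad d_\pi^\lambda=(1-\tilde\gamma)\sum_{k\ge0}\tilde\gamma^k\rho_0\big(P_\pi^{(\lambda)}\big)^k,$$

with $0^0=1$. Then $1-\tilde\gamma=(1-\gamma)/(1-\gamma\lambda)$ and $d^0_\pi=d_\pi$. All series below converge absolutely, since $P_\pi$ and $P^{(\lambda)}_\pi$ are stochastic and $\gamma\lambda,\tilde\gamma\in[0,\gamma]$.

Let $\delta_{\pi,t}(s)=\mathbb E_\pi[\delta_t^\varphi\mid s_0=s]$. By the Markov property,

$$\delta_{\pi,t}=P_\pi^t\,(r_\pi+\gamma P_\pi\varphi-\varphi).\tag{1}$$

The text of Yang et al. (2022a, Section 3.1) defines $\Delta_t$ as the difference between the expected TD errors of the two policies:

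$$\Delta_t=\delta_{\pi,t}-\delta_{\pi',t}.\tag{2}$$

The display after that sentence gives another quantity, which we call $\widehat\Delta_t$:

$$\widehat\Delta_t(s)=\mathbb E_{\pi'}\big[(w_t-1)\,\delta_t^\varphi\mid s_0=s\big],\qquad w_t=\frac{\pi(a_t|s_t)}{\pi'(a_t|s_t)}.\tag{3}$$

Whenever ratios appear, we assume that $\pi(a|s)>0$ implies $\pi'(a|s)>0$.

For $p,q\in[1,\infty]$ with $1/p+1/q=1$, the leading term and the error term are

$$M=\frac1{1-\tilde\gamma}\sum_{t\ge0}(\gamma\lambda)^t\langle d_{\pi'}^\lambda,\Delta_t\rangle,\qquad \mathcal E=\frac1{1-\tilde\gamma}\sum_{t\ge0}(\gamma\lambda)^t\,\|d_\pi^\lambda-d_{\pi'}^\lambda\|_p\,\|\delta_{\pi,t}\|_q.\tag{4}$$

Let $\widehat M$ be $M$ with $\widehat\Delta_t$ in place of $\Delta_t$. The bounds $L^{\varphi,\pm}_{p,q}$ of Yang et al. are $M\pm\mathcal E$ under definition (2), and $\widehat M\pm\mathcal E$ under definition (3).

### 3.2 Main Results

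**Theorem 1 (Generalized Policy Performance Difference).** *For all policies $\pi,\pi'$, all $\varphi:\mathcal S\to\mathbb R$, all $\lambda\in[0,1]$, and all $p,q\in[1,\infty]$ with $1/p+1/q=1$,*

$$M-\mathcal E\;\le\;J(\pi)-J(\pi')\;\le\;M+\mathcal E .$$

*Proof.* See Appendix A. ∎

**Remark 1 (The two definitions).** Conditioning (3) on $s_t$ gives

$$\widehat\Delta_t=P_{\pi'}^t(\delta_{\pi,0}-\delta_{\pi',0}),\qquad\text{so}\qquad \Delta_t-\widehat\Delta_t=(P_\pi^t-P_{\pi'}^t)\,\delta_{\pi,0}.\tag{5}$$

Step 2 of the original proof identifies the two quantities. It changes the law of $s_t$ from that of $\pi$ to that of $\pi'$, but inserts only the ratio $w_t$. The likelihood ratio of the path up to $s_{t+1}$ is $w_0\cdots w_t$, so the correct sampling formula is

$$\Delta_t(s)=\mathbb E_{\pi'}\big[(w_0w_1\cdots w_t-1)\,\delta^\varphi_t\mid s_0=s\big].$$

The next result shows that the discrepancy affects the statement as well as its proof.

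**Theorem 2 (Failure of the Single-Ratio Version).** *Let $\gamma,x\in(0,1)$. There is an MDP with two states and two actions, and there are policies $\pi,\pi'$ of full support, such that for $\varphi=V_{\pi'}$ and all $\lambda,p,q$,*

$$J(\pi)-J(\pi')=0,\qquad \widehat M=\frac{\gamma x^2}{1-\gamma},\qquad M=\mathcal E=(1-\lambda)\widehat M .$$

*Proof.* See Appendix B. ∎

For every $\lambda>0$, the claimed lower bound $\widehat M-\mathcal E=\lambda\widehat M$ is therefore positive, although the return does not change. For instance, $\gamma=\lambda=x=\frac12$ gives the claim $\frac18\le0\le\frac38$. Negating the reward refutes the upper bound. The same two examples attain the two bounds of Theorem 1.

**Theorem 3 (Optimal Correction).** *In the setting of Theorem 1, $\widehat M$ does not depend on $\lambda$, and*

$$\big|J(\pi)-J(\pi')-\widehat M\big|\le\frac{\|d_\pi-d_{\pi'}\|_p\,\|\delta_{\pi,0}\|_q}{1-\gamma}.\tag{6}$$

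*If $\lambda<1$, the right side is at most $\mathcal E/(1-\lambda)$.*

*Proof.* See Appendix C. ∎

By Theorem 2, the factor $1/(1-\lambda)$ cannot be lowered for any $\gamma,\lambda,p,q$, and no finite factor works at $\lambda=1$. At the value $\lambda=0.95$ used in the CUP experiments, the factor is $20$.

## 4 Surrogate Functions for Safe Policy Optimization

Take $\varphi=V_{\pi'}$, and define

$$G(s)=\mathbb E_\pi\Big[\sum_{t\ge0}(\gamma\lambda)^t\delta_t^{\varphi}\,\Big|\,s_0=s\Big],\qquad \epsilon=\max_s\big|\mathbb E_{a\sim\pi(\cdot|s)}A_{\pi'}(s,a)\big|,$$

$$\bar D=\mathbb E_{s\sim d_{\pi'}}\Big[\tfrac12\sum_a|\pi(a|s)-\pi'(a|s)|\Big].$$

Thus $G$ is the expected GAE along trajectories of the candidate policy. Let $G^c$ and $\epsilon^c$ be the same quantities for the cost.

**Proposition 1.** *For all policies $\pi,\pi'$ and all $\lambda\in[0,1]$,*

$$\Big|J(\pi)-J(\pi')-\frac{\langle d^\lambda_{\pi'},G\rangle}{1-\tilde\gamma}\Big|\le\frac{2\tilde\gamma\,\epsilon}{(1-\gamma)^2}\,\bar D .$$

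*The same holds for $J^c,G^c,\epsilon^c$. In both bounds, $\bar D$ may be replaced by $\big(\frac12\mathbb E_{s\sim d_{\pi'}}\mathrm{KL}(\pi'(\cdot|s),\pi(\cdot|s))\big)^{1/2}$.*

*Proof.* See Appendix D. ∎

At $\lambda=0$ this is the bound of Achiam et al. (2017, Corollaries 1–3). At $\lambda=1$ it is an identity. For every $\lambda$, it certifies that $\pi$ is feasible whenever

$$J^c(\pi')+\frac{\langle d^\lambda_{\pi'},G^c\rangle}{1-\tilde\gamma}+\frac{2\tilde\gamma\,\epsilon^c}{(1-\gamma)^2}\,\bar D\le b.$$

**Remark 2 (Scope).** Proposition 1 differs from Propositions 1–3 of Yang et al. (2022a), which compute GAE along trajectories of $\pi'$. Those cannot hold for all $\lambda$. In a one-state MDP with $\lambda=1$, their Proposition 1 reads $J(\pi)-J(\pi')\ge(1-\gamma)(J(\pi)-J(\pi'))$, which fails whenever $\pi$ is worse than $\pi'$. We do not prove their guarantee for the CUP update (their Theorem 2), which is derived from those propositions. Our results do not bear on their experiments.

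## 5 Related Work

### 5.1 Performance Difference Bounds

Kakade and Langford (2002) gave the exact difference identity. Achiam et al. (2017) introduced the scheme of an arbitrary critic followed by Hölder's inequality. The last step of our proof is theirs, as is the case $\lambda=0$, which coincides with (6).

The statement for general $\lambda$ and identity (10) below are due to Yang et al. (2022a; see also 2022b). The lecture notes of Yang (2023) also proceed by unrolling the $\lambda$-Bellman equation. We know of no other proof, and of no earlier report that the displayed version is false.

### 5.2 Multi-Step Methods

Identity (7) is classical in $\lambda$-policy iteration (Bertsekas and Ioffe, 1996). It is the linear part of the equivalence between Eqs. (10) and (11) of Scherrer (2013, arXiv version). The discount $\tilde\gamma$ and the distribution $d^\lambda_\pi$ appear in Efroni et al. (2018). Formula (12) is a resolvent identity that we also recall from their analysis, and we claim no novelty for it.

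Products of importance ratios are standard (Precup et al., 2000). Tomczak et al. (2019) use them to interpolate between the single-ratio surrogate and the exact difference, with weights different from those in Proposition 1.

Our contribution is the direct route from (7) to Theorem 1, together with the counterexample and the optimal correction factor.

## 6 Conclusion

With its leading term read as a difference of expected TD errors, the generalized performance difference bound follows from two telescoping sums and Hölder's inequality. With a single importance ratio, the leading term does not depend on $\lambda$, and the error term must be enlarged by exactly the factor $1/(1-\lambda)$.

## A Proof of Theorem 1

**Step 1: Telescope twice.** Collecting equal powers of $P_\pi$ gives

$$\sum_{t\ge0}(\gamma\lambda)^tP_\pi^t(I-\gamma P_\pi)=I-\gamma(1-\lambda)\sum_{t\ge0}(\gamma\lambda)^tP_\pi^{t+1}=I-\tilde\gamma P_\pi^{(\lambda)}.\tag{7}$$

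The geometric series defining $d^\lambda_\pi$ gives $d_\pi^\lambda(I-\tilde\gamma P_\pi^{(\lambda)})=(1-\tilde\gamma)\rho_0$. Hence

$$\frac1{1-\tilde\gamma}\sum_{t\ge0}(\gamma\lambda)^t\,d_\pi^\lambda P_\pi^t(I-\gamma P_\pi)=\rho_0.\tag{8}$$

**Step 2: Apply (8) to $V_\pi-\varphi$.** By the Bellman equation, (1) reads

$$\delta_{\pi,t}=P_\pi^t(I-\gamma P_\pi)(V_\pi-\varphi).\tag{9}$$

Multiplying (8) on the right by $V_\pi-\varphi$ therefore yields

$$\frac1{1-\tilde\gamma}\sum_{t\ge0}(\gamma\lambda)^t\langle d_\pi^\lambda,\delta_{\pi,t}\rangle=J(\pi)-\langle\rho_0,\varphi\rangle.\tag{10}$$

**Step 3: Subtract.** Subtract (10) for $\pi'$ from (10) for $\pi$, and then subtract $M$. This leaves

$$J(\pi)-J(\pi')-M=\frac1{1-\tilde\gamma}\sum_{t\ge0}(\gamma\lambda)^t\langle d_\pi^\lambda-d_{\pi'}^\lambda,\delta_{\pi,t}\rangle .$$

By Hölder's inequality, the right side has absolute value at most $\mathcal E$. ∎

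## B Proof of Theorem 2

Let $\mathcal S=\mathcal A=\{-1,+1\}$, let $\rho_0$ be uniform, and let action $a$ always lead to state $a$. Set

$$r(s'|s,a)=s(x-a),\qquad \pi(a|s)=\tfrac12,\qquad \pi'(a|s)=\tfrac12(1+xa).$$

**Step 1: Returns and TD errors.** The mean action is $0$ under $\pi$ and $x$ under $\pi'$. Hence $r_\pi(s)=xs$ and $r_{\pi'}=0$. It follows that $\varphi=V_{\pi'}=0$, $J(\pi')=0$, and $\delta_{\pi',t}=0$ for all $t$.

Under $\pi$, every next state is uniform. So $J(\pi)=0$, $\delta_{\pi,0}(s)=xs$, and $\delta_{\pi,t}=0$ for $t\ge1$.

**Step 2: The terms $\mathcal E$ and $M$.** Every row of $P_{\pi'}$ is the distribution $s\mapsto\frac12(1+xs)$, and hence so is every row of $P_{\pi'}^{(\lambda)}$. Therefore

$$d^\lambda_{\pi'}(s)=\tfrac12(1+\tilde\gamma xs),\qquad d^\lambda_\pi(s)=\tfrac12.$$

This gives

$$\|d^\lambda_\pi-d^\lambda_{\pi'}\|_p\,\|\delta_{\pi,0}\|_q=2^{1/p}\,\frac{\tilde\gamma x}{2}\cdot2^{1/q}x=\tilde\gamma x^2=\langle d^\lambda_{\pi'},\delta_{\pi,0}\rangle .$$

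Only $t=0$ contributes to (4), so

$$M=\mathcal E=\frac{\tilde\gamma x^2}{1-\tilde\gamma}=\frac{(1-\lambda)\gamma x^2}{1-\gamma}.$$

**Step 3: The term $\widehat M$.** By (5), $\widehat\Delta_0(s)=xs$, and $\widehat\Delta_t(s)=x^2$ for $t\ge1$. Thus

$$\widehat M=\frac{x^2}{1-\tilde\gamma}\Big(\tilde\gamma+\frac{\gamma\lambda}{1-\gamma\lambda}\Big)=\frac{\gamma x^2}{1-\gamma}.\qquad∎$$

## C Proof of Theorem 3

**Step 1: Rewrite $\widehat M$.** Since $d_\pi=(1-\gamma)\rho_0(I-\gamma P_\pi)^{-1}$, identity (8) says that, for every policy,

$$\frac1{1-\tilde\gamma}\sum_{t\ge0}(\gamma\lambda)^t\,d^\lambda_\pi P_\pi^t=\frac{d_\pi}{1-\gamma}.\tag{11}$$

Applying this to $\pi'$ and using (5), we get

$$\widehat M=\frac{\langle d_{\pi'},\delta_{\pi,0}-\delta_{\pi',0}\rangle}{1-\gamma}.$$

This is free of $\lambda$, and it is the value of $M$ at $\lambda=0$. So (6) is Theorem 1 at $\lambda=0$.

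**Step 2: Compare the error terms.** Multiply (11) on the right by $I-\gamma\lambda P_\pi=(1-\lambda)I+\lambda(I-\gamma P_\pi)$. This gives

$$\frac{d^\lambda_\pi}{1-\tilde\gamma}=(1-\lambda)\frac{d_\pi}{1-\gamma}+\lambda\rho_0.\tag{12}$$

Subtracting the same formula for $\pi'$ yields

$$\frac{d^\lambda_\pi-d^\lambda_{\pi'}}{1-\tilde\gamma}=(1-\lambda)\,\frac{d_\pi-d_{\pi'}}{1-\gamma}.\tag{13}$$

Hence the $t=0$ term of $\mathcal E$ is $1-\lambda$ times the right side of (6). The other terms of $\mathcal E$ are nonnegative. ∎

## D Proof of Proposition 1

**Step 1: Specialize Theorem 1.** For $\varphi=V_{\pi'}$, (9) gives $\delta_{\pi',t}=0$. So $M=\langle d^\lambda_{\pi'},G\rangle/(1-\tilde\gamma)$.

Also $\delta_{\pi,0}(s)=\mathbb E_{a\sim\pi(\cdot|s)}A_{\pi'}(s,a)$, and hence $\|\delta_{\pi,t}\|_\infty=\|P_\pi^t\delta_{\pi,0}\|_\infty\le\epsilon$. Taking $p=1$, $q=\infty$ and using (13),

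$$\mathcal E\le\frac{(1-\lambda)\,\epsilon}{(1-\gamma)(1-\gamma\lambda)}\,\|d_\pi-d_{\pi'}\|_1=\frac{\tilde\gamma\,\epsilon}{\gamma(1-\gamma)}\,\|d_\pi-d_{\pi'}\|_1 .$$

**Step 2: Bound $\|d_\pi-d_{\pi'}\|_1$.** The following estimate is due to Achiam et al. (2017); we include its proof. From $d_\pi=(1-\gamma)\rho_0+\gamma d_\pi P_\pi$ we get

$$d_\pi-d_{\pi'}=\gamma(d_\pi-d_{\pi'})P_\pi+\gamma d_{\pi'}(P_\pi-P_{\pi'}).$$

A stochastic matrix does not increase the $\ell_1$ norm of a row vector. Row $s$ of $P_\pi-P_{\pi'}$ has $\ell_1$ norm at most $\sum_a|\pi(a|s)-\pi'(a|s)|$. Hence $(1-\gamma)\|d_\pi-d_{\pi'}\|_1\le2\gamma\bar D$, which with Step 1 proves the bound.

Replacing $r$ by $c$ gives the cost version. The KL version follows from Pinsker's inequality, $\frac12\|\mu-\nu\|_1\le\sqrt{\mathrm{KL}(\mu,\nu)/2}$, and the concavity of the square root. ∎
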